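\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cost}{cost}

\title{\textsc{\textbf{Universality of regularized Bayesian best response learning in zero-sum games}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

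\begin{abstract}
\noindent We study regularized Bayesian best response (RBBR) learning in populations where each type of agent plays its own symmetric zero-sum game. With one type, learning converges to a unique equilibrium. With many types, we prove an analogue of the Sonnenschein--Mantel--Debreu theorem. For every regularizer and every noise level, every smooth inward-pointing vector field on an $m$-dimensional ball, slowed by a constant factor, describes exactly the long-run behavior of such a population with $m+2$ strategies, from all initial conditions. The number $m+2$ cannot be lowered. The same holds when each type plays a concave potential game. We also determine all local restrictions on the aggregate response $B$ of a zero-sum population. For the Shannon--Gibbs, Tsallis and Burg entropies there are exactly two: a nonconstant $B$ must satisfy $\sum_i\partial_iB_i=0$ and $\sum_i\partial_i^2B_i<0$. Finally, with three strategies learning approaches the set of equilibria, while with four it can follow the Lorenz equations exactly.

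\bigskip
\noindent\textbf{Keywords}: Regularized Bayesian Best Response Learning; Heterogeneous Populations; Zero-Sum Games; Aggregation; Universality.

\bigskip
\noindent\textbf{Mathematics Subject Classification}: 91A22, 91A26, 91A27, 37C10.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much can be predicted about a learning population when each of its members plays a game in which learning converges. We work with the regularized Bayesian best response (RBBR) dynamic of \citet{MR}, and with its unregularized predecessor due to \citet{ES}. In their aggregative model the type of an agent is a payoff function, and all agents respond to the same aggregate distribution of strategies.

The motivation comes from the homogeneous theory. In a symmetric zero-sum game, and more generally in a negative semidefinite game, the perturbed best response dynamic has a unique, globally stable rest point \citep{HS07}. One would like this to survive when agents disagree about the payoffs. \citet{MR} give a convergence theorem under an integrated condition, Bayesian negative semidefiniteness, and illustrate it with populations whose types play different rock-paper-scissors games or different zero-sum games. However, that condition forces all types to share one interaction matrix (Proposition \ref{prop:rigid}). The behavior of these two examples is therefore undecided. The corresponding question for exchange economies was answered by \citet{Son}, \citet{Man} and \citet{Deb}: the regularity of individual demand leaves almost no trace in the aggregate. We give an answer of the same kind for learning.

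Our model is as follows. There are $n$ strategies. An agent of type $\omega$ has a constant skew-symmetric payoff matrix $A_\omega$, and all agents use the same given regularizer and noise level. Averaging their responses to the aggregate state $x$ gives a point $B(x)$ of the simplex, and the aggregate state obeys $\dot x=B(x)-x$. We are free to choose only the distribution of the matrices.

We obtain three groups of results. First, we characterize the maps $B$ locally (Theorem \ref{thm:local}). One restriction is that $B$ is divergence-free. For the usual entropies there is a second, $\sum_i\partial_i^2B_i<0$, which measures how cyclic the agents' payoffs are. We prove that there is no third. Second, we prove universality (Theorem \ref{thm:univ}). Every inward-pointing vector field on an $m$-dimensional ball is realized exactly, up to a constant change of speed, by a population with $m+2$ strategies, and every learning trajectory approaches one of its solutions exponentially fast. This holds for every regularizer, and also for populations in which each type's game is both potential and negative semidefinite. The number of strategies is optimal. Third, we study dynamics that use all $n-1$ dimensions of the simplex. Three strategies rule out cycles, and four produce the Lorenz system. For a dense set of regularizers, contraction of volume is the only restriction on the flow (Theorem \ref{thm:class}).

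The main difficulty is that $B$ must be a \emph{positive} mixture of responses to very rigid games, and must equal the target exactly. We use agents who in effect choose among two or three strategies. Those who choose between two produce arbitrary shear flows. Those who choose among three produce the remaining divergence-free fields, but only with one sign, which is the origin of the second restriction. We show that a fixed quadratic field of the right sign can absorb any small error. An iteration then turns approximate representations into exact ones.

The closest earlier work is the following. \citet{Smale} embedded arbitrary dynamics in an attracting hypersurface of a competitive ecological system, and we borrow that geometry. \citet{AFP21} showed that replicator dynamics in general matrix games approximate any flow over a finite horizon, and \citet{AFP23} embedded polynomial systems exactly. In those constructions the number of strategies grows with the complexity of the target, and the game is not required to be one in which learning converges. For Bayesian populations, \citet{San07} showed that the stability of a purified equilibrium can depend on the distribution of types, \citet{Zus} proved stability in heterogeneous potential games, and \citet{CCT} found bifurcations of logit dynamics in heterogeneous routing games. \citet{Gol} studied the aggregation of agents who face common payoffs with different response functions. Negative divergence was used in the study of perturbed best responses by \citet{BH}. Our local theorem is analogous to the local characterization of market demand by \citet{CE}. We know of no earlier characterization or universality theorem for populations of zero-sum types.

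Section \ref{sec:pre} describes the model. Section \ref{sec:local} characterizes aggregate responses, and Section \ref{sec:univ} contains the universality theorem. Section \ref{sec:full} treats dynamics of full dimension, and Section \ref{sec:bdd} treats compact and finite type spaces. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic notations}

Unless stated otherwise, $n\ge3$ and $d:=n-1$. We identify the simplex with
\[
\Delta:=\{x\in\R^d:\ x_i\ge0,\ x_1+\dots+x_d\le1\},
\]
and write $x_n:=1-x_1-\dots-x_d$ and $\underline{x}:=\min_{i\le n}x_i$. The vertices are the unit vectors $e_1,\dots,e_d$ and $e_n:=0$. A payoff vector $\pi\in\R^n$ is recorded through its differences $u=(\pi_i-\pi_n)_{i\le d}$.

A \emph{body} is a compact convex set with nonempty interior, and $\BB^m$ is the closed unit ball of $\R^m$. Smooth means $C^\infty$, and a smooth map on a body is the restriction of a smooth map on the whole space. For a vector field $V$ on a subset of $\R^d$, put
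\[
\dv V:=\sum_{i=1}^d\partial_iV_i,\qquad \T V:=\sum_{i=1}^d\partial_i^2V_i .
\]
A smooth field $X$ on $\BB^m$ is \emph{inward} if $\ip{X(z)}{z}<0$ whenever $|z|=1$. The \emph{attractor} of a Lipschitz field on a forward invariant body is the union of the solutions that stay in the body for all $t\in\R$.

\subsection{Model}

A \emph{type} is a continuous payoff map $\omega:\Delta\to\R^d$. A \emph{game} is a Borel probability measure $\xi$ on the space $\Omega$ of types, which carries the uniform norm. A \emph{Bayesian strategy} is a measurable map $\sigma:\Omega\to\Delta$, and its aggregate is $\E(\sigma):=\int\sigma\,d\xi$. The strong norm is the norm of $L^1(\xi)$.

A \emph{regularizer} is a lower semicontinuous, strongly convex function $v:\Delta\to\R\cup\{\infty\}$ that is finite on $\Delta^\circ$. For a noise level $\epsilon\ge0$, let
\[
Q_\epsilon(u):=\arg\max_{q\in\Delta}\ \ip{q}{u}-\epsilon v(q),
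\]
where the last term is omitted if $\epsilon=0$. When $\epsilon=0$ we require, as part of the definition of a game, that at each $x$ almost every type has a unique best response. For $\epsilon>0$ the map $Q_\epsilon$ is the Lipschitz gradient of a convex function, and its range contains $\Delta^\circ$. Since $v$ is bounded below and finite on $\Delta^\circ$,
\begin{equation}\label{eq:scale}
Q_\epsilon(su)=Q_{\epsilon/s}(u)\longrightarrow Q_0(u)\quad\text{as }s\to\infty,
\end{equation}
at every $u$ with a unique best response.

Define $\beta(x)(\omega):=Q_\epsilon(\omega(x))$. By dominated convergence, $\beta:\Delta\to L^1(\xi)$ is continuous. The \textbf{RBBR dynamic} is $\dot\sigma=\beta(\E(\sigma))-\sigma$, and its rest points are the regularized Bayesian equilibria. The \textbf{aggregate response} of the game is
\[
B(x):=\int_\Omega Q_\epsilon(\omega(x))\,\xi(d\omega).
\]
As in \citet{ES}, the aggregate $x_t=\E(\sigma_t)$ solves the \textbf{aggregate dynamic}
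\begin{equation}\label{eq:agg}
\dot x=B(x)-x .
\end{equation}
Conversely, a solution of \eqref{eq:agg} with $x_0=\E(\sigma_0)$ lifts to the RBBR trajectory
\begin{equation}\label{eq:lift}
\sigma_t=e^{-t}\sigma_0+\int_0^te^{s-t}\beta(x_s)\,ds .
\end{equation}
Hence the RBBR dynamic is well posed whenever $B$ is Lipschitz. Also, $\E$ maps the equilibria bijectively onto the fixed points of $B$.

A payoff matrix $A\in\R^{n\times n}$ defines the affine type $x\mapsto Mx+b$, where
\[
M_{ij}=A_{ij}-A_{in}-A_{nj}+A_{nn},\qquad b_i=A_{in}-A_{nn}.
\]
Skew-symmetric matrices $A$ give exactly the pairs with $M$ skew-symmetric and $b$ arbitrary: take $A_{in}=b_i$ and $A_{ij}=M_{ij}+b_i-b_j$. Likewise, symmetric matrices $A$ give exactly the pairs with $M$ symmetric and $b$ arbitrary.

\begin{definition}
A game is
\begin{enumerate}[(i)]
\item a \textbf{Bayesian symmetric zero-sum game}, or briefly a \emph{zero-sum game}, if almost every type is affine with $M$ skew-symmetric;
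\item a \textbf{typewise concave potential game} if almost every type is affine with $M$ symmetric and negative semidefinite;
\item \textbf{typewise negative semidefinite} if almost every type satisfies $\ip{\omega(x)-\omega(y)}{x-y}\le0$ for all $x,y\in\Delta$.
\end{enumerate}
\end{definition}

Class (i) is Example 6.2 of \citet{MR}.\footnote{Numbering refers to the arXiv version dated February 7, 2023.} Class (iii) contains classes (i) and (ii), and its types are the stable games of \citet{HS09}. \citet{MR} call a game \emph{Bayesian negative semidefinite} if
\begin{equation}\label{eq:bnsd}
\int_\Omega\ip{\omega(\E(\sigma))-\omega(\E(\sigma'))}{\sigma(\omega)-\sigma'(\omega)}\,\xi(d\omega)\le0\quad\text{for all Bayesian strategies }\sigma,\sigma'.
\end{equation}
This is much stronger than the typewise condition.

\begin{proposition}\label{prop:rigid}
Suppose that the types are affine, $\omega(x)=M_\omega x+b_\omega$, with $\int\|M_\omega\|\,d\xi<\infty$. Then \eqref{eq:bnsd} holds if and only if $M_\omega$ is almost surely equal to one negative semidefinite matrix.
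\end{proposition}
\begin{proof}
See Appendix \ref{app:rigid}.
\end{proof}

Thus, contrary to what is stated there, Examples 6.1 and 6.2 of \citet{MR} fail \eqref{eq:bnsd} unless the types differ only in $b_\omega$.

\section{Characterization of aggregate responses}\label{sec:local}

In this section we determine which maps can be the aggregate response of a zero-sum game near a given state. We first single out the regularizers in common use.

\begin{definition}
A regularizer is \textbf{entropic} if $v(x)=\sum_{i=1}^n\theta(x_i)$ on $\Delta^\circ$, where $\theta\in C^3((0,1))$ satisfies $\theta''>0$, $\theta'''<0$ and $\theta'(0+)=-\infty$.
\end{definition}

The Shannon--Gibbs, Tsallis and Burg entropies are entropic, since for them $\theta''(s)=s^{-a}$ with $a=1$, $1<a<2$ and $a=2$, respectively.

\begin{proposition}\label{prop:laws}
The following statements hold in the sense of distributions on $\Delta^\circ$.
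\begin{enumerate}[(i)]
\item For every regularizer and every $\epsilon\ge0$, a typewise negative semidefinite game satisfies $\dv B\le0$, and a zero-sum game satisfies $\dv B=0$.
\item If the regularizer is entropic or $\epsilon=0$, a zero-sum game also satisfies $\T B\le0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:laws}.
\end{proof}

Part (i) says that learning contracts volume. To interpret part (ii), consider a single logit type with skew-symmetric matrix $A$, and let $q=B(x)$. Formula \eqref{eq:second} below becomes
\[
\T B(x)=-\frac{2}{\epsilon^2}\sum_{i<j<l}q_iq_jq_l\,(A_{ij}+A_{jl}+A_{li})^2 .
\]
Each rock-paper-scissors cycle in $A$ contributes a negative term, whichever way it turns. Types with opposite cycles therefore cannot cancel in $\T B$. The next theorem shows that all other local structure is lost in aggregation.

\begin{theorem}\label{thm:local}
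Let $B$ be a smooth map defined near $p\in\Delta^\circ$, with $B(p)\in\Delta^\circ$.
\begin{enumerate}[(i)]
\item Let $v$ be entropic and $\epsilon>0$, and suppose that $B$ is not constant near $p$. Then $B$ coincides near $p$ with the aggregate response of a zero-sum game if and only if
\begin{equation}\label{eq:two}
\dv B=0\ \text{ near }p\qquad\text{and}\qquad \T B(p)<0 .
\end{equation}
\item Condition \eqref{eq:two} is sufficient for every regularizer and every $\epsilon\ge0$.
\item If $\dv B(p)<0$, then for every regularizer and every $\epsilon\ge0$, the map $B$ coincides near $p$ with the aggregate response of a typewise concave potential game.
\end{enumerate}
The games can be chosen so that their aggregate responses are smooth on all of $\Delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\section{Universality of RBBR learning}\label{sec:univ}

We now turn to long-run behavior. One additional dimension is enough to satisfy both restrictions of Section \ref{sec:local}, whatever happens in the other dimensions. The following is our main theorem.

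\begin{theorem}\label{thm:univ}
Let $m\ge1$ and $n=m+2$. There is a similarity $\iota:\BB^m\to\Delta^\circ$, depending only on $m$, with the following property. Fix any regularizer, any $\epsilon\ge0$ and any inward field $X$ on $\BB^m$. For every sufficiently small $\eta>0$, there is a Bayesian symmetric zero-sum game with smooth aggregate response such that:
\begin{enumerate}[(i)]
\item whenever $z_t\in\BB^m$ solves $\dot z=\eta X(z)$, the curve $\iota(z_t)$ solves the aggregate dynamic;
\item for every RBBR trajectory $(\sigma_t)$, there are a solution $(z_t)_{t\ge T}$ of $\dot z=\eta X(z)$ in $\BB^m$ and a constant $C$ with
\[
|\E(\sigma_t)-\iota(z_t)|\le Ce^{-t/2}\quad\text{for all }t\ge T;
\]
\item the attractor of the aggregate dynamic is the image under $\iota$ of the attractor of $X$.
\end{enumerate}
There is also a typewise concave potential game with the same properties.
\end{theorem}
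\begin{proof}
See Appendix \ref{app:univ}.
\end{proof}

The ball $\iota(\BB^m)$ does not shrink as $X$ becomes more complicated, and no further strategies are needed. Only the speed $\eta$ and the distribution of types depend on $X$. The next result shows that $m+2$ is optimal, even if nonlinear types are allowed.

\begin{proposition}\label{prop:opt}
Let $n\ge2$, and consider a typewise negative semidefinite game with Lipschitz aggregate response. The attractor of \eqref{eq:agg} has Lebesgue measure zero. Consequently, if an inward field $X$ on $\BB^m$ has a source and $n\le m+1$, this attractor contains no homeomorphic copy of the attractor of $X$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:opt}.
\end{proof}

We also obtain a counterpart of the theorem of \citet{MC} on equilibrium price sets.

\begin{corollary}\label{cor:eq}
Fix any regularizer and any $\epsilon\ge0$. Every nonempty compact subset of $\R^{n-2}$ is similar to the set of equilibrium aggregates of a zero-sum game with $n$ strategies.
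\end{corollary}
\begin{proof}
Translate and scale the set so that it contains $0$ and lies in the open unit ball. Choose a smooth $f\ge0$ vanishing exactly on it, and apply Theorem \ref{thm:univ} to $X(z)=-f(z)z$.
\end{proof}

For example, a zero-sum population with three strategies can have a Cantor set of logit equilibria.

\section{Convergence and chaos in full dimension}\label{sec:full}

Theorem \ref{thm:univ} places the dynamics in a hyperplane. We now consider the whole $(n-1)$-dimensional simplex, beginning with the one case in which contraction of volume forces convergence.

\begin{theorem}\label{thm:three}
Let $n=3$, and consider a typewise negative semidefinite game with Lipschitz aggregate response. Every RBBR trajectory converges in the strong norm to the set of equilibria. If that set is finite, every trajectory converges to one equilibrium.
\end{theorem}
\begin{proof}
See Appendix \ref{app:three}.
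\end{proof}

For $\epsilon>0$ and integrable payoffs, this covers the rock-paper-scissors populations of \citet[Example 6.1]{MR}, with no condition on the initial Bayesian strategy. With four strategies the conclusion fails.

\begin{theorem}\label{thm:quad}
Let $X$ be a polynomial vector field of degree exactly two on $\R^d$, with constant divergence $-\gamma<0$, and let $K\subset\R^d$ be a body. There is an affine embedding $\iota:K\to\Delta^\circ$ with the following property. For every regularizer and every $\epsilon\ge0$, there is a zero-sum game with $d+1$ strategies and smooth aggregate response whose aggregate dynamic on $\iota(K)$ is the image of $\dot z=(d/\gamma)X(z)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

\begin{example}[\textbf{The Lorenz system}]
The system of \citet{Lor},
\[
\dot z_1=10(z_2-z_1),\qquad \dot z_2=28z_1-z_2-z_1z_3,\qquad \dot z_3=z_1z_2-\tfrac83z_3,
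\]
has divergence $-41/3$. It has a forward invariant ellipsoid $K$ containing a strange attractor \citep{Tuc}. So, for any regularizer and noise level, some zero-sum population with four strategies follows these equations exactly, at $9/41$ of their speed, from an open set of initial Bayesian strategies.
\end{example}

The inequality $\T B\le0$ depends on the regularizer. Call a pair $(v,\epsilon)$ \textbf{unrestricted} if some zero-sum game violates it. For such pairs we can classify the flows of full dimension. We say that a game with smooth aggregate response $B$ \emph{reproduces} an inward field $X$ on $\BB^d$ if there are a smooth embedding $h:\BB^d\to\Delta^\circ$ and a smooth function $f>0$ such that $h$ carries $fX$ to the field $B(x)-x$.

\begin{theorem}\label{thm:class}
Let $(v,\epsilon)$ be unrestricted, and let $X$ be an inward field on $\BB^{n-1}$. The following are equivalent:
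\begin{enumerate}[(a)]
\item $\int\dv X\,d\mu<0$ for every $X$-invariant probability measure $\mu$;
\item some zero-sum game with $n$ strategies reproduces $X$;
\item some typewise negative semidefinite game with $n$ strategies reproduces $X$.
\end{enumerate}
Moreover, if $\epsilon>0$, every regularizer that is smooth on $\Delta^\circ$ can be made unrestricted by a compactly supported smooth perturbation of arbitrarily small $C^2$ norm.
\end{theorem}
\begin{proof}
See Appendix \ref{app:class}.
\end{proof}

The implication from (c) to (a) holds for every regularizer. We do not know whether (a) implies (b) for the entropic regularizers themselves.

\section{Compact and finite type spaces}\label{sec:bdd}

The type measures constructed above may have unbounded support. Exact realization requires this in general: under logit choice, bounded affine types give a real analytic aggregate response. Behavior that is stable under $C^1$ perturbations does not require it.

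\begin{proposition}\label{prop:bdd}
Let $B$ be the aggregate response constructed in Theorem \ref{thm:univ}, considered on $\Delta$, or in Theorem \ref{thm:quad}, considered on $\iota(K)$. For every $\tau>0$ there is one game of the same class, with compact type space, such that for every regularizer and all sufficiently small $\epsilon\ge0$, its aggregate response is within $\tau$ of $B$ in $C^1$. For each such $\epsilon$ at which $Q_\epsilon$ is $C^1$, the same approximation is achieved by a game with finitely many types.
\end{proposition}
\begin{proof}
See Appendix \ref{app:bdd}.
\end{proof}

Hyperbolic rest points, cycles and horseshoes persist under such perturbations. Thus compact zero-sum populations can have any finite number of stable equilibria with three strategies, and an attracting cycle with four. The uniqueness and convergence suggested by Example 6.2 of \citet{MR} therefore fail even for compact type spaces and bounded Lipschitz payoffs.

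\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

Sufficiency is immediate. For necessity, note that every bounded measurable $z:\Omega\to\R^d$ is a multiple of a difference of two Bayesian strategies. So \eqref{eq:bnsd} gives $\int\ip{M_\omega\E(z)}{z(\omega)}\,d\xi\le0$ for all such $z$. Take $z=a+s\zeta$, where $a\in\R^d$, $s\in\R$, and $\zeta$ is bounded with mean zero. With $\bar M:=\int M_\omega\,d\xi$, we get
\[
\ip{\bar Ma}{a}+s\int\ip{M_\omega a}{\zeta(\omega)}\,d\xi\le0\quad\text{for all }s.
\]
Hence $\bar M$ is negative semidefinite, and the integral vanishes for every $\zeta$. Therefore $M_\omega a$ is almost surely constant for each $a$. \qed

\subsection{Proof of Proposition \ref{prop:laws}}\label{app:laws}

The assertions are linear in $B$ and preserved under bounded pointwise limits. By \eqref{eq:scale}, the case $\epsilon=0$ follows from the logit case. By Fubini's theorem it then suffices to treat one type $\omega$, with $\epsilon>0$.

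(i) Mollify $\omega$ and $Q_\epsilon$. For the mollified maps, $DQ_\epsilon$ is symmetric and positive semidefinite, and the symmetric part of $D\omega$ is negative semidefinite. So $\dv(Q_\epsilon\circ\omega)=\operatorname{tr}(DQ_\epsilon\,D\omega)\le0$, with equality if $D\omega$ is skew-symmetric. Now remove the mollification.

(ii) Let $B(x)=Q_\epsilon(Mx+b)$ with $M$ skew-symmetric, and put $\phi:=(\epsilon\theta')^{-1}$. Then $\phi'>0$ and $\phi''>0$. The maximizer is interior, so
\[
B_j=\phi(u_j-\lambda),\qquad u_j:=\ip{e_j}{Mx+b},\qquad j=1,\dots,n,
\]
where the $C^2$ function $\lambda(x)$ is determined by $\sum_{j\le n}B_j=1$. Fix a point $x$. Write $\phi_j'$ and $\phi_j''$ for the derivatives of $\phi$ at $u_j-\lambda$, and put
\[
c_j:=\frac{\phi_j'}{\sum_{l\le n}\phi_l'},\qquad c:=\sum_{j\le n}c_je_j,\qquad m_{ji}:=\ip{e_j-c}{M(e_i-c)} .
\]
Let $D_i$ denote differentiation along the constant vector $e_i-c$. Since $\dv B=0$ and $\sum_{i\le n}B_i=1$, expanding the squares gives
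\[
\sum_{i\le n}D_i^2B_i=\T B-2\partial_c\dv B+\partial_c^2\sum_{i\le n}B_i=\T B .
\]
Differentiating the constraint once at $x$ gives $D_i\lambda=\ip{c}{M(e_i-c)}$, so that $D_i(u_j-\lambda)=m_{ji}$. Hence $D_i^2B_j=\phi_j''m_{ji}^2-\phi_j'D_i^2\lambda$. These terms sum to zero over $j$, which determines $D_i^2\lambda$. As $m_{ii}=0$ by skew-symmetry, we obtain
\begin{equation}\label{eq:second}
\T B(x)=-\sum_{i,j\le n}c_i\,\phi_j''\,m_{ji}^2\le0 .
\end{equation}
The vectors $e_i-c$ span $\R^d$, so the inequality is strict unless $M=0$. \qed

\subsection{Blocks and their cost}\label{app:blocks}

We treat two classes of matrices together. In \emph{case Z}, $\M$ is the set of skew-symmetric $d\times d$ matrices. In \emph{case P}, it is the set of symmetric negative semidefinite ones. In case Z, a smooth field is \emph{admissible} if it is divergence-free. In case P, every smooth field is admissible.

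A \emph{block} is a field
\[
G(y)=\int_{\R^d}Q_0(My-b)\,\rho(b)\,db=(Q_0*\rho)(My),\qquad M\in\M,\quad 0\le\rho\in C_c^\infty(\R^d).
\]
Its \emph{weight} is $\int\rho$. For a smooth field $V$ on a body $K$, let $\cost_K(V)\in[0,\infty]$ be the infimum of the numbers $s$ such that $V$ is a limit in $C^\infty(K)$ of fields $c+G_1+\dots+G_N$, with $c$ constant and with blocks of total weight at most $s$. The cost does not involve the regularizer.

The following properties are immediate. The cost is subadditive, positively homogeneous, lower semicontinuous on $C^\infty(K)$, and zero on constants. In particular, it is subadditive over series that converge in $C^\infty(K)$. Fields of finite cost are admissible, because $Q_0*\rho$ is a gradient. Finally,
\begin{equation}\label{eq:zoom}
\cost_{p+\tau K}(V)=\cost_K\big(V(p+\tau\,\cdot)\big)\qquad(\tau>0).
\end{equation}

Now fix $v$ and $\epsilon\ge0$. A \emph{group} is a finite measure $\mu$ on $\M\times\R^d$, with response $R(y)=\int Q_\epsilon(My+b)\,d\mu$. If $\epsilon=0$, we require ties to have measure zero at each $y$. We call the group \emph{regular} if $R$ is smooth and admissible on $\R^d$. Given a block $G$, the field $(Q_\epsilon(s\,\cdot)*\rho)(My)$ is the response of a regular group of mass $\int\rho$. By \eqref{eq:scale} and dominated convergence, it tends to $G$ in $C^\infty(K)$ as $s\to\infty$, since all derivatives can be placed on $\rho$. This proves:
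\begin{itemize}
\item[$(*)$] If $\cost_K(V)<s$, then $V$ is a limit in $C^\infty(K)$ of fields $c+R$, where $c$ is constant and $R$ is the response of a regular group of mass less than $s$.
\end{itemize}

In the next three lemmas, $a=e_i-e_j$ for distinct $i,j\le n$.

\begin{lemma}\label{lem:ridge}
Let $w\in\R^d$, let $g:\R\to\R$ be smooth, and let $I:=\{\ip{w}{y}:y\in K\}$. Suppose either that $\ip{w}{a}=0$, or that we are in case P with $\ip{w}{a}<0$ and $g'\ge0$. Then
\[
\cost_K\big(g(\ip{w}{\cdot})\,a\big)\le\int_I|g'| .
\]
\end{lemma}
\begin{proof}
Suppose first that $g'\ge0$. In case Z take $M=(aw^\top-wa^\top)/|a|^2$. In case P with $\ip{w}{a}<0$ take $M=ww^\top/\ip{w}{a}$. In both cases $M\in\M$ and $M^\top a=w$. So at payoffs $My-b$, the advantage of strategy $i$ over strategy $j$ is $\ip{w}{y}-\ip{a}{b}$.

Choose $0\le\rho_1\in C_c^\infty(\R)$ equal to $g'$ on $I$, with integral close to $\int_Ig'$. Choose $\rho$ whose image under $b\mapsto\ip{a}{b}$ has density $\rho_1$. Translate $\rho$ so as to raise the payoffs of $i$ and $j$ by the same large amount. This leaves $\rho_1$ unchanged, and no other strategy is then chosen at any $y\in K$. On $K$ the block equals
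\[
e_j\int_\R\rho_1+a\int_{-\infty}^{\ip{w}{y}}\rho_1=\text{const}+g(\ip{w}{y})\,a .
\]
In case P with $\ip{w}{a}=0$, replace $w$ by $w-sa$, let $s\downarrow0$, and use lower semicontinuity.

For general $g$ and $\ip{w}{a}=0$, write $g=g_+-g_-$ with $g_\pm'=\frac12(\sqrt{g'^2+s^2}\pm g')$. Apply the above to $g_+$ with $w$, and to $t\mapsto-g_-(-t)$ with $-w$. Then let $s\downarrow0$.
\end{proof}

The next lemma uses the classical decomposition into plane waves \citep{John}, in the manner of \citet{Bar}.

\begin{lemma}\label{lem:shear}
Let $f\in C_c^\infty(\R^{d-1})$, and let $\Lambda:\R^d\to\R^{d-1}$ be linear with $\Lambda a=0$. Then $\cost_K((f\circ\Lambda)\,a)$ is bounded by a constant independent of $K$.
\end{lemma}
\begin{proof}
Fourier inversion in polar coordinates gives $f(z)=\int_{|\nu|=1}g_\nu(\ip{\nu}{z})\,d\nu$, with the real functions
\[
g_\nu(t)=\tfrac12(2\pi)^{1-d}\int_\R|r|^{d-2}\hat f(r\nu)e^{irt}\,dr .
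\]
For $d=2$ the integral over $\nu$ is a sum of two terms. The functions $r\mapsto r|r|^{d-2}\hat f(r\nu)$ are bounded in $H^1(\R)$, uniformly in $\nu$. So $(1+|t|)g_\nu'(t)$ is uniformly bounded in $L^2$, and $g_\nu'$ is uniformly bounded in $L^1$. Apply Lemma \ref{lem:ridge} with $w=\Lambda^\top\nu$, and approximate the integral over $\nu$ by Riemann sums, which converge in $C^\infty(K)$.
\end{proof}

Let $\mathcal S$ be the space of polynomial fields $V$ of degree at most two with $\dv V=0$ and $\T V=0$. Let $|V|$ denote the largest absolute value of a coefficient of $V$.

\begin{lemma}\label{lem:poly}
There is a constant $C_K$ such that $\cost_K(V)\le C_K|V|$ for all $V\in\mathcal S$.
\end{lemma}
\begin{proof}
Let $\mathcal S_0$ be the span of the constants and of the fields $\ip{w}{y}a$ and $\ip{w}{y}^2a$, over all $a=e_i-e_j$ and all $w\perp a$. By Lemma \ref{lem:ridge}, the cost is finite on this finite-dimensional space, and by sublinearity it is bounded there by $C_K|V|$. It remains to show that $\mathcal S\subseteq\mathcal S_0$.

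We compute modulo $\mathcal S_0$, with all indices at most $d$. By polarization, $\mathcal S_0$ contains $a$ times any product of two linear forms vanishing at $a$. In particular, we may discard every monomial in the $i$th component that does not involve $y_i$. This changes neither $\dv V$ nor $\T V$. Next, for distinct $i,j,l$,
\[
0\equiv(y_i+y_j)(e_i-e_j)\equiv y_ie_i-y_je_j,\qquad
0\equiv y_l(y_i+y_j)(e_i-e_j)\equiv y_ly_ie_i-y_ly_je_j .
\]
The first relation removes the linear part of $V$, which has trace zero. By the second, the class of $E_l:=y_l^2e_l-2y_ly_je_j$ does not depend on $j\ne l$. The remaining part of $V$ is $\sum_{l,i}c_{li}y_ly_ie_i$, and $\dv V=0$ means that $2c_{ll}+\sum_{i\ne l}c_{li}=0$ for each $l$. Thus $V\equiv\sum_lc_{ll}E_l$. Finally,
\[
0\equiv(y_i+y_j)^2(e_i-e_j)\equiv E_i-E_j .
\]
Therefore $V\equiv(\sum_lc_{ll})E_1=\frac12(\T V)E_1=0$.
\end{proof}

For $i<j\le d$, write $\nabla_{ij}\psi:=(\partial_j\psi)e_i-(\partial_i\psi)e_j$. We use the extension theorem of \citet[Chapter VI]{Stein}: a bounded Lipschitz domain has a linear extension operator that is bounded on $W^{l,\infty}$ for all $l$ simultaneously. After multiplication by a cutoff, a smooth function on a body $K\subset(-\ell,\ell)^d$ therefore has a smooth extension of period $2\ell$ in each variable, with control of every $C^l$ norm.

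\begin{lemma}\label{lem:stream}
A smooth divergence-free field $U$ on $K$ can be written as $U=\sum_{i<j}\nabla_{ij}\psi_{ij}$, where the $\psi_{ij}$ are smooth and periodic on $\R^d$, and $\|\psi_{ij}\|_{C^l}\le C_{K,l}\|U\|_{C^l(K)}$ for all $l$. Hence, in both cases, an admissible field $U$ on $K$ has an admissible extension to $\R^d$ whose $C^l$ norm is at most a constant times $\|U\|_{C^{l+1}(K)}$.
\end{lemma}
\begin{proof}
Translate so that $0\in K$, and put $\psi_{ij}(y):=\int_0^1t^{d-2}\big(y_jU_i(ty)-y_iU_j(ty)\big)\,dt$. Then $\psi_{ij}=-\psi_{ji}$, and since $\dv U=0$,
\[
\sum_j\partial_j\psi_{ij}(y)=\int_0^1\frac{d}{dt}\big(t^{d-1}U_i(ty)\big)\,dt=U_i(y).
\]
Extend each $\psi_{ij}$ periodically. In case P, extend $U$ itself.
\end{proof}

\subsection{The key lemma}\label{app:key}

In case Z, an \emph{anchor} is a divergence-free polynomial field $W$ of degree two with $\T W<0$. In case P, it is an affine field $W$ with $\dv W<0$. From now on, $k:=d+8$.

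\begin{lemma}\label{lem:key}
For every body $K$ and every anchor $W$, there are $c,C>0$ such that $\cost_K(W+U)<C$ for all admissible $U$ with $\|U\|_{C^k(K)}\le c$.
\end{lemma}

\begin{proof}[Proof in case Z]
Normalize $\T W=-1$. Constants $C$ below depend only on $K$ and $W$.

\emph{Step 1: agents who choose among three strategies.} On $\R^2$, let
\[
\mathsf m(u):=\max(0,u_1,u_2),\qquad \mathcal P:=-\partial_1\partial_2(\partial_1+\partial_2).
\]
We have $(\partial_1+\partial_2)\mathsf m=1-\mathbf 1_{\{u_1<0,\,u_2<0\}}$, so $\mathcal P\mathsf m$ is the unit mass at the origin.\footnote{This is the identity by which a density of tastes is recovered from choice probabilities in the Williams--Daly--Zachary theorem; see \citet{McF}.}

Fix $i<j\le d$, and vectors $\alpha,\alpha'\in\R^d$ whose $i$th and $j$th coordinates vanish. Define
\[
u(y):=\big(y_j+\ip{\alpha}{y},\ -y_i+\ip{\alpha'}{y}\big).
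\]
There is a skew-symmetric $M$ with $((My)_i,(My)_j)=u(y)$. For every smooth $\Psi$ on $\R^2$,
\[
\nabla_{ij}(\Psi\circ u)=(\partial_1\Psi\circ u)\,e_i+(\partial_2\Psi\circ u)\,e_j .
\]
Choose $r\ge1$ with $u(K)\subseteq N:=[-r,r]^2$. We claim that if $\mathcal P\Psi\ge0$, then
\begin{equation}\label{eq:triad}
\cost_K\big(\nabla_{ij}(\Psi\circ u)\big)\le Cr^3\Theta,\qquad
\Theta:=\|\mathcal P\Psi\|_{C^1(2N)}+\|D^2\Psi\|_{C^0(N)} .
\end{equation}

To see this, let $\rho_2:=\chi\,\mathcal P\Psi$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ on $N$, supported in $2N$, with $|\nabla\chi|\le C$. Let $\rho(b)$ be the product of $\rho_2(b_i,b_j)$ and a smooth compactly supported probability density in the other coordinates. Place that density at such large values that only the strategies $i$, $j$ and $n$ are chosen on $K$. The resulting block is $\nabla_{ij}((\mathsf m*\rho_2)\circ u)$ on $K$, and its weight is at most $Cr^2\Theta$.

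The remainder $H:=\Psi-\mathsf m*\rho_2$ satisfies $\mathcal PH=0$ on $N$. Thus $\partial_1\partial_2H$ is a function of $u_1-u_2$ there, and
\[
H(u)=f_1(u_1)+f_2(u_2)+f_3(u_1-u_2)\quad\text{on }N
\]
for smooth functions $f_l$. Since $\nabla\mathsf m$ is bounded,
\[
|f_l''|\le C\|D^2H\|_{C^0(N)}\le C\big(\Theta+\|\nabla\rho_2\|_{L^1}\big)\le Cr^2\Theta .
\]
Now
\[
\nabla_{ij}(H\circ u)=f_1'(u_1)\,e_i+f_2'(u_2)\,e_j+f_3'(u_1-u_2)\,(e_i-e_j).
\]
The linear forms $u_1$, $u_2$ and $u_1-u_2$ vanish at $e_i$, $e_j$ and $e_i-e_j$, respectively. By Lemma \ref{lem:ridge}, each of the three terms costs at most $Cr^3\Theta$. This proves \eqref{eq:triad}.

\emph{Step 2: the anchor.} Let $\Psi_0(u):=-u_1^2u_2$, so that $\mathcal P\Psi_0=2$. The field
\[
W':=\nabla_{ij}(\Psi_0\circ u)=-2u_1u_2\,e_i-u_1^2\,e_j
\]
is divergence-free, with $\T W'=-2$. So $2W-W'\in\mathcal S$. Taking $\alpha=\alpha'=0$, we see from \eqref{eq:triad} and Lemma \ref{lem:poly} that $\cost_K(W)<\infty$.

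\emph{Step 3: one Fourier mode.} Let $w$ be a nonzero point of the lattice $(\pi/\ell)\mathbb Z^d$, and let $\vartheta\in\R$. We claim that
\begin{equation}\label{eq:mode}
\cost_K\big(\nabla_{ij}\cos(\ip{w}{\cdot}+\vartheta)+2|w|^3W\big)\le C|w|^7 .
\end{equation}
If $w_i=w_j=0$, this follows from Step 2. Otherwise $\max(|w_i|,|w_j|)\ge\pi/\ell$, so we can choose $\alpha,\alpha'$ of norm at most $C|w|$ such that $\ip{w}{y}=w_ju_1(y)-w_iu_2(y)$. Put
\[
\Psi(u):=\cos(w_ju_1-w_iu_2+\vartheta)+|w|^3\Psi_0(u).
\]
Then $\mathcal P\Psi\ge2|w|^3-|w_iw_j(w_j-w_i)|\ge0$, and \eqref{eq:triad} applies with $r\le C|w|$ and $\Theta\le C|w|^4$. The field in \eqref{eq:mode} equals $\nabla_{ij}(\Psi\circ u)+|w|^3(2W-W')$. By Lemma \ref{lem:poly}, the last term costs at most $C|w|^5$. This proves \eqref{eq:mode}.

\emph{Step 4: summation.} Expand the functions $\psi_{ij}$ of Lemma \ref{lem:stream} in Fourier series, absorbing signs into the phases. This gives
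\[
U=\sum_{i<j}\sum_{w\ne0}c_{ijw}\nabla_{ij}\cos(\ip{w}{\cdot}+\vartheta_{ijw}),\qquad 0\le c_{ijw}\le C|w|^{-k}\|U\|_{C^k(K)},
\]
with convergence in $C^\infty(K)$. Put $\lambda:=2\sum c_{ijw}|w|^3$. Since $k=d+8$, both $\lambda$ and, by \eqref{eq:mode}, $\cost_K(U+\lambda W)$ are at most $C\|U\|_{C^k(K)}$. If this norm is small then $\lambda\le1$, and we add $(1-\lambda)W$.
\end{proof}

\begin{proof}[Proof in case P]
Normalize $\dv W=-1$. The field $-y_1e_1$ has finite cost by Lemma \ref{lem:ridge}, and differs from $W$ by an element of $\mathcal S$. So $\cost_K(W)<\infty$.

Consider a mode $\cos(\ip{w}{y}+\vartheta)e_i$ with $w\ne0$. Changing the signs of $w$ and $\vartheta$ if necessary, assume $w_i\le0$. Apply Lemma \ref{lem:ridge} with $a=e_i$ and $g(t)=\cos(t+\vartheta)+t$. Apply Lemma \ref{lem:poly} to the divergence-free affine field $|w_i|W-\ip{w}{y}e_i$. Adding the two bounds gives
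\[
\cost_K\big(\cos(\ip{w}{\cdot}+\vartheta)e_i+|w_i|W\big)\le C|w| .
\]
Expand a periodic extension of $U$ in Fourier series, and sum as in Step 4.
\end{proof}

\subsection{Exact realization}\label{app:exact}

For an anchor $W$, let $c_W$ and $C_W$ be the constants of Lemma \ref{lem:key} for the body $\Delta$. The next proof is a successive approximation, as in the open mapping theorem. Positivity is preserved by spending a fraction of the anchor at each step.

\begin{proposition}\label{prop:exact}
Fix $v$, $\epsilon\ge0$ and an anchor $W$. Let $B$ be smooth on a body $K\subseteq\Delta$, let $p\in K$, and let $R$ be the response of a regular group of mass $\lambda\ge0$. Suppose that for some $\delta>0$,
\begin{equation}\label{eq:budget}
\cost_K(B-R-\delta W)+\lambda+C_W\delta<\underline{B(p)} .
\end{equation}
Then there is a game, with affine types whose matrices lie in $\M$, whose aggregate response is smooth on $\Delta$ and equal to $B$ on $K$.
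\end{proposition}
\begin{proof}
By $(*)$, choose a constant $c_0$ and a regular group of mass less than $\underline{B(p)}-\lambda-C_W\delta$, with response $R_0$, such that $B-R-\delta W-R_0-c_0$ is as small as we wish in $C^{k+1}(K)$. By Lemma \ref{lem:stream}, we can arrange that this error has an admissible extension $U_1$ with $\|U_1\|_{C^k(\Delta)}\le c_W\delta/2$. The field
\[
\widetilde B:=R+R_0+c_0+\delta W+U_1
\]
is smooth on $\Delta$ and equals $B$ on $K$.

Put $\delta_l:=2^{-l}\delta$. Suppose that $U_l$ is admissible and $\|U_l\|_{C^k(\Delta)}\le c_W\delta_l$. By Lemma \ref{lem:key}, $\cost_\Delta(\delta_lW+U_l)<C_W\delta_l$. By $(*)$, there are a constant $c_l$ and a regular group of mass less than $C_W\delta_l$, with response $R_l$, such that
\[
U_{l+1}:=\delta_lW+U_l-R_l-c_l\quad\text{satisfies}\quad\|U_{l+1}\|_{C^k(\Delta)}\le c_W\delta_{l+1}.
\]
The field $U_{l+1}$ is admissible, so the induction continues. For each $L$,
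\[
\widetilde B-R-\sum_{l=0}^LR_l=\text{const}+\delta_LW+U_{L+1}.
\]
The sum of all these groups, including the given one, is a group of some mass $\lambda_*<\underline{B(p)}$. Its response is the uniformly convergent series $R_*:=R+\sum_{l\ge0}R_l$. Letting $L\to\infty$ shows that $\widetilde B-R_*$ is constant. Write this constant as $(1-\lambda_*)q$.

Since $R_*(p)\in\lambda_*\Delta$, all $n$ barycentric coordinates of $q$ are at least $(\underline{B(p)}-\lambda_*)/(1-\lambda_*)>0$. So $q\in\Delta^\circ$. Give the remaining mass $1-\lambda_*$ to types with $M=0$ whose average response is $q$. If $\epsilon>0$, use one type $b$ with $Q_\epsilon(b)=q$. If $\epsilon=0$, use types with a strictly dominant strategy, in the proportions $q$. The resulting game has aggregate response $\widetilde B$.
\end{proof}

\begin{corollary}\label{cor:zoom}
Let $V$ be smooth on a body $K$. Suppose that there are a regular group with response $R$ and constants $c',C'>0$ such that $\cost_K(V-R+U)\le C'$ for all admissible $U$ with $\|U\|_{C^k(K)}\le c'$. Then for $p\in\Delta^\circ$ and all small $\tau>0$, there is a game as in Proposition \ref{prop:exact} whose aggregate dynamic, in the coordinates $x=p+\tau y$, is $\dot y=V(y)-y$ on $K$.
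\end{corollary}
\begin{proof}
Put $B(p+\tau y):=p+\tau V(y)$ and $R^\tau(p+\tau y):=\tau R(y)$. Then $R^\tau$ is the response of a regular group of mass $O(\tau)$. For any anchor $W$ and small $\tau$, \eqref{eq:zoom} gives
\[
\cost_{p+\tau K}(B-R^\tau-\tau^2W)=\tau\cost_K\big(V-R-\tau W(p+\tau\,\cdot)\big)\le C'\tau .
\]
So \eqref{eq:budget} holds with $\delta=\tau^2$, at any point of $p+\tau K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

We first prove necessity in (i). Proposition \ref{prop:laws} gives $\dv B=0$. Since $B$ is not constant, there is a compact set of types of positive measure on which $M\ne0$. Their contribution $B^0$ to the aggregate response is $C^2$, and $\T B^0<0$ everywhere by \eqref{eq:second}. The contribution $B-B^0$ of the other types is $C^2$ near $p$, and $\T(B-B^0)\le0$ by Proposition \ref{prop:laws}. Hence $\T B(p)<0$.

We next prove (ii), which includes sufficiency in (i). Work in case Z and fix an anchor $W$. Choose $\delta>0$ so small that $C_W\delta<\underline{B(p)}$ and that $F:=B-\delta W$ satisfies $\T F(p)<0$. By Taylor's formula, for $y\in\BB^d$,
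\[
F(p+\tau y)=F(p)+\tau Ly+\tau^2\big(P(y)+U_\tau(y)\big).
\]
Here $L$ has trace zero, the quadratic form $P$ is an anchor, and $U_\tau$ is divergence-free with $\|U_\tau\|_{C^k}=O(\tau)$. By \eqref{eq:zoom} and Lemmas \ref{lem:poly} and \ref{lem:key}, $\cost_{p+\tau\BB^d}(F)=O(\tau)$. For small $\tau$, Proposition \ref{prop:exact} applies with $R=0$.

For (iii), work in case P, and choose $\delta$ so that $C_W\delta<\underline{B(p)}$ and $\dv F(p)<0$. Now $F(p+\tau y)=F(p)+\tau(Ly+U_\tau(y))$, where $y\mapsto Ly$ is an anchor and $\|U_\tau\|_{C^k}=O(\tau)$. Conclude in the same way. \qed

\subsection{Proof of Theorem \ref{thm:univ}}\label{app:univ}

\emph{Step 1: the field.} Here $d=m+1$. Let $p$ be the barycenter of $\Delta$, and put
\[
S(y):=\sum_{i=1}^di\,y_i,\qquad \Pi:=\ker S,\qquad \mathsf p_iy:=y-S(y)\,e_i/i .
\]
Thus $\mathsf p_i$ is the projection onto $\Pi$ along $e_i$. We identify $\Pi$ isometrically with $\R^m$.

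Let $\kappa:=1/(8d^2)$. Choose a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ exactly on $[0,1]$ and satisfies $s|\chi'(s)|\le\kappa$. A cutoff that varies slowly in $\log s$ will do. Extend $X$ to a smooth compactly supported field on $\Pi$ with $\ip{X(z)}{z}\le0$ for $|z|\ge1$. Take $\eta$ so small that $\eta\sup\|DX\|\le\kappa$. Define $g:\Pi\to\Pi$ and $V:\R^d\to\R^d$ by
\[
g(z):=\chi(|z|)z+\eta X(z),\qquad V(y):=\sum_{i=1}^dg_i(\mathsf p_iy)\,e_i ,
\]
where $g_i$ is the $i$th coordinate of $g$ in $\R^d$. Then $V=g$ on $\Pi$. Choose the anchor
\[
W(x):=S(x-p)^2(2e_1-e_2)\quad\text{in case Z},\qquad W(x):=-S(x-p)\,e_1\quad\text{in case P}.
\]
In case Z, $S(2e_1-e_2)=0$ gives $\dv W=0$, and $\T W=-4$. In case P, $\dv W=-1$. In both cases $W$ vanishes on $p+\Pi$. Finally, put
\[
B(x):=p+rV\Big(\frac{x-p}{r}\Big)+\delta W(x).
\]

\emph{Step 2: realization.} Since $\mathsf p_ie_i=0$, Lemma \ref{lem:shear} gives $\cost_K(V)\le C_0+\eta C_1$ for every body $K$, in both cases. Here $C_0$ depends only on $m$, and $C_1$ depends on $X$. Fix $r>0$, depending only on $m$, such that $rC_0\le1/(2n)$ and $p+r\BB^d\subset\Delta^\circ$. Let $\iota(z):=p+rz$. By \eqref{eq:zoom},
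\[
\cost_\Delta(B-\delta W)\le\frac1{2n}+r\eta C_1 .
\]
Also $B(p)=p+r\eta X(0)$ and $\underline p=1/n$. So \eqref{eq:budget} holds with $K=\Delta$ and $R=0$ when $\eta$ and $\delta$ are small. By Proposition \ref{prop:exact}, $B$ is the aggregate response of a game of the required class.

In the coordinates $x=p+ry$, the aggregate dynamic is
\[
\dot y=Y(y):=V(y)-y+\frac{\delta}{r}W(p+ry).
\]
On $\Pi$ we have $Y(z)=(\chi(|z|)-1)z+\eta X(z)$, which equals $\eta X(z)$ on $\BB^m$. This proves (i).

\emph{Step 3: attraction to $\Pi$.} Since $g$ takes values in $\Pi$,
\[
S(V(y))=\sum_{i=2}^di\,\big(g_i(\mathsf p_iy)-g_i(\mathsf p_1y)\big),\qquad
i\,(\mathsf p_iy-\mathsf p_1y)=S(y)(ie_1-e_i).
\]
We have $\|Dg(z)-\chi(|z|)I\|\le2\kappa$. So for $i\ge2$, the $i$th coordinate of $Dg(z)(ie_1-e_i)$ is at most $-\chi(|z|)+4\kappa d\le4\kappa d$. Integrating along the segment from $\mathsf p_1y$ to $\mathsf p_iy$, we obtain
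\[
S(V(y))=\alpha(y)S(y)\quad\text{with}\quad\alpha(y)\le4\kappa d^2=\tfrac12 .
\]
The anchor contributes $0$ to $S(Y(y))$ in case Z, and $-\delta S(y)$ in case P. Hence, along every solution,
\begin{equation}\label{eq:normal}
|S(y_t)|\le e^{-t/2}|S(y_0)| .
\end{equation}

\emph{Step 4: motion along $\Pi$.} Solutions stay in the bounded set $(\Delta-p)/r$, and $Y$ is locally Lipschitz. By \eqref{eq:normal}, the projection $\zeta_t:=\mathsf p_1y_t$ is bounded and satisfies
\[
\dot\zeta=(\chi(|\zeta|)-1)\zeta+\eta X(\zeta)+O(e^{-t/2}).
\]
For $z\in\Pi$ with $|z|\ge1$ we have $\ip{Y(z)}{z}<0$. Indeed, for $|z|=1$ this holds because $X$ is inward, and for $|z|>1$ because $\chi(|z|)<1$. By compactness there is $c>0$ such that $\ip{Y(z)}{z}\le-c$ on the relevant bounded part of $\{|z|\ge1-c\}$. So $|\zeta_t|\le1-c$ for all large $t$, and from then on $\dot\zeta=\eta X(\zeta)+O(e^{-t/2})$.

Let $\varphi$ be the flow of the extended field $\eta X$, whose Lipschitz constant is at most $1/4$. For large $t$ and $s\ge t$,
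\[
\Big|\frac{\partial}{\partial s}\varphi_{t-s}(\zeta_s)\Big|\le Ce^{(s-t)/4}e^{-s/2}.
\]
Therefore $z_t:=\lim_{s\to\infty}\varphi_{t-s}(\zeta_s)$ exists, solves $\dot z=\eta X(z)$, and satisfies $|z_t-\zeta_t|\le Ce^{-t/2}$. It lies in $\BB^m$ for large $t$. Together with \eqref{eq:normal}, this proves (ii).

Finally, consider a solution that stays in $(\Delta-p)/r$ for all $t\in\R$. Applying \eqref{eq:normal} from the distant past shows that it lies in $\Pi$. If it had a point with $|z|\ge1$, then $|z|^2$ would grow at least linearly in backward time, which is impossible. So it is a complete solution of $\eta X$ in $\BB^m$. The converse follows from (i). This proves (iii). \qed

\subsection{Proof of Proposition \ref{prop:opt}}\label{app:opt}

The proof of Proposition \ref{prop:laws}(i) is valid for all $n\ge2$. So the Lipschitz field $B(x)-x$ has divergence at most $-d$ almost everywhere. Its semiflow $\varphi_t$ maps $\Delta^\circ$ into itself, and Liouville's formula gives $\operatorname{vol}\varphi_t(\Delta)\le e^{-dt}\operatorname{vol}\Delta$. The attractor lies in every $\varphi_t(\Delta)$, so it has measure zero.

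If $X$ has a source, its attractor contains an open subset of $\R^m$. By invariance of domain, such a set cannot be embedded in $\R^d$ when $d<m$, and has an open image when $d=m$. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

We use the area argument of Bendixson, in a form that needs only Lipschitz continuity. Extend $Y(x):=B(x)-x$ to a Lipschitz field on the plane. It satisfies $\dv Y\le-2$ almost everywhere in $\Delta$.

Suppose that a solution in $\Delta$ has an omega-limit point $z$ with $Y(z)\ne0$. Choose Euclidean coordinates centered at $z$, and $r>0$, such that $Y_1>0$ and $|Y_2|\le Y_1/10$ on $[-r,r]^2$. The solution crosses the transversal $I:=\{0\}\times[-r,r]$ at successive points $z_1,z_2,\dots$. By the Jordan curve theorem these points are monotone along $I$, so $z_l\to z$.

Let $\Gamma_l$ be the Jordan curve formed by the orbit from $z_l$ to $z_{l+1}$ and the segment joining these points. The curve lies in the convex set $\Delta$, and so does its interior $O_l$. No flux crosses the orbit, so the divergence theorem gives
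\[
2\operatorname{vol}O_l\le\sup_\Delta|Y|\cdot|z_{l+1}-z_l|\longrightarrow0 .
\]
On the other hand, consider the rectangle $(0,r/2)\times(-r/2,r/2)$. A solution through any of its points, followed backward, reaches $I$ without leaving $[-r,r]^2$. So for large $l$, the curve $\Gamma_l$ meets the rectangle only in the graph issuing from $z_l$. This graph cuts the rectangle into two pieces, each of area at least $r^2/8$, and one of them lies in $O_l$. This is a contradiction.

Thus all omega-limit points are fixed points of $B$, and $\dot x_t\to0$. By \eqref{eq:lift} and the uniform continuity of $\beta$, we get $\|\sigma_t-\beta(x_t)\|_{L^1}\to0$. Since $\beta$ maps fixed points of $B$ to equilibria, $\sigma_t$ approaches the set of equilibria. The last assertion follows because omega-limit sets are connected. \qed

\subsection{Proof of Theorem \ref{thm:quad}}\label{app:quad}

Let $P\ne0$ be the quadratic part of $X$. Choose a vector $f_1$ with $P(f_1)\ne0$, and a linear form $\ell$ with $\ell(f_1)=1$ and $\ell(P(f_1))\ne0$. Let $f_2,\dots,f_d$ be a basis of $\ker\ell$. In the coordinates given by the basis $(sf_1,f_2,\dots,f_d)$,
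\[
\T X=2s\,\ell(P(f_1))+\text{a constant independent of }s .
\]
Choose $s\ne0$ so that $\T X<0$. In these coordinates $V(y):=(d/\gamma)X(y)+y$ is divergence-free, and so it is an anchor for case Z. By Lemma \ref{lem:key}, Corollary \ref{cor:zoom} applies with $R=0$. The allowed values of $\tau$ then do not depend on $v$ or $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}

Clearly (b) implies (c). Assume (c), and put $J:=|\det Dh|$. By the change of variables formula and Proposition \ref{prop:laws},
\[
\dv(JfX)=J\,(\dv B-d)\circ h\le-dJ .
\]
Thus $\dv X+\ip{X}{\nabla\log(Jf)}\le-d/f$. The second term integrates to zero against every invariant measure, so (a) follows.

Now assume (a), and let $\varphi_t$ be the semiflow of $X$.

\emph{Step 1: constant divergence.} There is $T>0$ such that $\int_0^T\dv X\circ\varphi_t\,dt<0$ on all of $\BB^d$. Otherwise, time averages along longer and longer orbit segments would accumulate on an invariant measure violating (a). Define $g>0$ by
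\[
\log g:=\frac1T\int_0^T(T-t)\,\dv X\circ\varphi_t\,dt .
\]
Integration by parts gives $\dv(gX)=\frac gT\int_0^T\dv X\circ\varphi_t\,dt<0$. Put $J:=-\dv(gX)/d$, and multiply $g$ by a constant so that $\int J=\operatorname{vol}\BB^d$. By the theorem of \citet{Mos}, in the version with boundary \citep{Ban}, a smooth positive density with this total mass is the Jacobian of a smooth diffeomorphism $h_0$ of $\BB^d$. The image $Y$ of $(g/J)X$ under $h_0$ has divergence $-d$. So $V(y):=Y(y)+y$ is divergence-free, and it suffices to verify the hypothesis of Corollary \ref{cor:zoom} for $V$ on $K=\BB^d$.

\emph{Step 2: a group with the opposite sign.} Some zero-sum game violates $\T B\le0$ on a nonnegative test function $\psi$. By Fubini's theorem, so does a single type $(M,b)$. Then
\[
G(y):=\int Q_\epsilon(M(y+z)+b)\,\psi(z)\,dz
\]
is the response of a regular group, and $\T G(0)>0$. Write
\[
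G(sy)=G(0)+sLy+s^2\big(P(y)+U_s(y)\big).
\]
Here $L$ has trace zero, $-P$ is an anchor, and $U_s$ is divergence-free with $\|U_s\|_{C^k(K)}=O(s)$. For $N>0$, the field $R:=Ns^{-2}G(s\,\cdot)$ is the response of a regular group, and
\[
V-R+U=\text{const}-\frac Ns\,Ly+N\Big(-P-U_s+\frac{V+U}{N}\Big).
\]
Fix $s$ small and $N$ large. By Lemmas \ref{lem:poly} and \ref{lem:key}, the cost of this field is bounded over all admissible $U$ with $\|U\|_{C^k(K)}\le1$. This proves (b).

For the last assertion, fix $q\in\Delta^\circ$ and put $b:=\epsilon\nabla v(q)$. Near $b$ we have $Q_\epsilon=\nabla\Phi$, where $\nabla\Phi$ is the inverse of $\epsilon\nabla v$. Therefore
\[
D^3\Phi(b)=-\epsilon\,D^3v(q)(H\,\cdot,H\,\cdot,H\,\cdot),\qquad H:=(\epsilon D^2v(q))^{-1}.
\]
Add to $v$ a cubic form centered at $q$, cut off outside a ball of radius $\tau$. The change is $O(\tau)$ in $C^2$, so strong convexity is preserved for small $\tau$. The change leaves $b$ and $H$ fixed, and a suitable cubic form makes $D^3\Phi(b)$ any prescribed symmetric tensor. For the single type $x\mapsto M(x-q)+b$ with $M=e_1e_2^\top-e_2e_1^\top$, we have
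\[
\T B(q)=\partial_1\partial_2^2\Phi(b)+\partial_1^2\partial_2\Phi(b),
\]
which can thus be made positive. \qed

\subsection{Proof of Proposition \ref{prop:bdd}}\label{app:bdd}

In both theorems, $B$ is given on a body $K'$ by a formula independent of $v$ and $\epsilon$, and \eqref{eq:budget} holds with $R=0$ at some $p\in K'$. Since $\cost_{K'}(W)<C_W$, it follows that $\cost_{K'}(B)<\underline{B(p)}$. So $B$ is approximated in $C^1(K')$ by $c+G_1+\dots+G_N$, with total weight $\lambda<\underline{B(p)}$. Adjust $c$ so that equality holds at $p$. As in Proposition \ref{prop:exact}, $c=(1-\lambda)q$ with $q\in\Delta^\circ$.

Take the types that define the blocks, and add mass $(1-\lambda)q_i$ of a constant type for which strategy $i$ is strictly dominant, for each $i\le n$. This type measure has compact support. Its aggregate response at noise level $\epsilon$ is a constant plus a finite sum of terms $(Q_\epsilon*\rho_l)(M_lx)$. By \eqref{eq:scale}, it converges to $c+G_1+\dots+G_N$ in $C^1(K')$ as $\epsilon\to0$, for every regularizer.

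If $Q_\epsilon$ is $C^1$, the response of a type depends continuously on the type in $C^1(K')$. The integral over the compact type space can then be approximated by a finite sum. \qed

\begin{thebibliography}{99}

\bibitem[Andrade et~al.(2021)]{AFP21} G.~P. Andrade, R.~Frongillo and G.~Piliouras. Learning in matrix games can be arbitrarily complex. In \emph{Conference on Learning Theory}, 159--185, 2021.

\bibitem[Andrade et~al.(2023)]{AFP23} G.~P. Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. In \emph{ACM Conference on Economics and Computation}, 2023. arXiv:2202.11871.

\bibitem[Banyaga(1974)]{Ban} A.~Banyaga. Formes-volume sur les vari\'et\'es \`a bord. \emph{L'Enseignement Math\'ematique}, 20:127--131, 1974.

\bibitem[Barron(1993)]{Bar} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.

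\bibitem[Bena\"im and Hirsch(1999)]{BH} M.~Bena\"im and M.~W. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. \emph{Games and Economic Behavior}, 29:36--72, 1999.

\bibitem[Chiappori and Ekeland(1999)]{CE} P.-A. Chiappori and I.~Ekeland. Aggregation and market demand: an exterior differential calculus viewpoint. \emph{Econometrica}, 67:1435--1457, 1999.

\bibitem[Cianfanelli et~al.(2022)]{CCT} L.~Cianfanelli, G.~Como and T.~Toso. Stability and bifurcations in transportation networks with heterogeneous users. arXiv:2209.06539, 2022.

\bibitem[Debreu(1974)]{Deb} G.~Debreu. Excess demand functions. \emph{Journal of Mathematical Economics}, 1:15--21, 1974.

\bibitem[Ely and Sandholm(2005)]{ES} J.~C. Ely and W.~H. Sandholm. Evolution in Bayesian games I: theory. \emph{Games and Economic Behavior}, 53:83--109, 2005.

\bibitem[Golman(2011)]{Gol} R.~Golman. Quantal response equilibria with heterogeneous agents. \emph{Journal of Economic Theory}, 146:2013--2028, 2011.

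\bibitem[Hofbauer and Sandholm(2007)]{HS07} J.~Hofbauer and W.~H. Sandholm. Evolution in games with randomly disturbed payoffs. \emph{Journal of Economic Theory}, 132:47--69, 2007.

\bibitem[Hofbauer and Sandholm(2009)]{HS09} J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory}, 144:1665--1693, 2009.

\bibitem[John(1955)]{John} F.~John. \emph{Plane Waves and Spherical Means Applied to Partial Differential Equations}. Interscience, 1955.

\bibitem[Lorenz(1963)]{Lor} E.~N. Lorenz. Deterministic nonperiodic flow. \emph{Journal of the Atmospheric Sciences}, 20:130--141, 1963.

\bibitem[Mantel(1974)]{Man} R.~R. Mantel. On the characterization of aggregate excess demand. \emph{Journal of Economic Theory}, 7:348--353, 1974.

\bibitem[Mas-Colell(1977)]{MC} A.~Mas-Colell. On the equilibrium price set of an exchange economy. \emph{Journal of Mathematical Economics}, 4:117--126, 1977.

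\bibitem[McFadden(1981)]{McF} D.~McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.

\bibitem[Moser(1965)]{Mos} J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem[Mukherjee and Roy(2021)]{MR} S.~Mukherjee and S.~Roy. Regularized Bayesian best response learning in finite games. arXiv:2111.13687, 2021; version of February 7, 2023.

\bibitem[Sandholm(2007)]{San07} W.~H. Sandholm. Evolution in Bayesian games II: stability of purified equilibria. \emph{Journal of Economic Theory}, 136:641--667, 2007.

\bibitem[Smale(1976)]{Smale} S.~Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 3:5--7, 1976.

\bibitem[Sonnenschein(1973)]{Son} H.~Sonnenschein. Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{Journal of Economic Theory}, 6:345--354, 1973.

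\bibitem[Stein(1970)]{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Tucker(2002)]{Tuc} W.~Tucker. A rigorous ODE solver and Smale's 14th problem. \emph{Foundations of Computational Mathematics}, 2:53--117, 2002.

\bibitem[Zusai(2018)]{Zus} D.~Zusai. Evolutionary dynamics in heterogeneous populations: a general framework for an arbitrary type distribution. arXiv:1805.04897, 2018.

\end{thebibliography}

\end{document}
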